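# Lower Bounds for Exact Conic Formulations of Risk Shaping with Conditional Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Uryasev express bounds on conditional value-at-risk at $l$ confidence levels, over $N$ scenarios, by $2Nl+l$ linear inequalities. We show that this count is nearly unimprovable in the worst case, even by nonlinear convex modeling. For exponentially weighted scenarios with a fixed decay factor and $l\le N/2$ suitably placed levels, every exact formulation that keeps the risk tolerances as variables needs $\Omega(Nl/\log^3N)$ constraints. The constraints may be second-order cones of any dimension, matrix inequalities of bounded order, or arbitrary convex conditions on boundedly many affine expressions. Auxiliary variables and linear equations are free. For linear formulations the bound is $\Omega(Nl)$, and in a limiting case it comes within a factor of two of the original count. Without convexity, $O(N\log N)$ constraints in boundedly many variables each are enough.

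**Key Words:** Conditional value-at-risk, risk shaping, scenarios, extended formulations, second-order cone programming, semidefinite programming, lower bounds

## 1 Introduction

Much of the appeal of conditional value-at-risk, or CVaR, comes from the ease with which it enters a convex program. Rockafellar and Uryasev [13] established its minimization formula for general loss distributions, including scenario models in which the tail contains only part of a probability atom. In their Theorem 16 they used the formula to shape a loss distribution at several confidence levels at once. The resulting linear program has a variable and two inequalities for every pair consisting of a scenario and a level.

This looks wasteful, since one sorting of the losses yields all the CVaR values. For equally likely scenarios it is indeed wasteful. Each CVaR is then a fixed linear function of the sorted losses, and the sorting-network formulations of Goemans [7] and Kaibel and Pashkovich [9] need only $O(N\log N+l)$ inequalities. One might hope for a similar saving with general probabilities, if not in linear programming then with the quadratic, exponential or semidefinite cones that solvers accept.

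We prove that there are scenario models in which all these devices, with matrix blocks of bounded order, save at most a polylogarithmic factor. The models have widely spread probabilities, and their confidence levels are matched to those probabilities. An example is the exponential weighting used in historical simulation [4]. The results concern exact formulations that, like the one in [13], are valid jointly in the losses and the tolerances.

As far as we know, the published lower bounds that apply to this problem come from counting dimensions or faces, as in [7]. For $l\le N$ they cannot exceed $O(N\log N)$. Pashkovich [10] obtained a quadratic bound for the related permutahedron, but only for symmetric linear formulations. Polynomial bounds for unrestricted linear formulations have recently been proved for spanning trees [11].

The closest work on nonlinear formulations is of two kinds. Fawzi and Parrilo [6] proved exponential bounds for the correlation polytope with semidefinite blocks of fixed order. Fawzi [5], Averkov [2] and Saunderson [15] showed that certain nonpolyhedral cones have no representation at all by small cones. These arguments use the zeros of a slack matrix, whereas ours also uses the magnitudes of its entries. Polyhedral approximation of second-order cones [3] does not reduce our question to the linear case. The accuracy needed here is exponentially small, so that route loses a factor of order $N$.

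Several tools are borrowed. The passage from formulations to matrix decompositions is due to Yannakakis [16] and, for cones, to Gouveia, Parrilo and Thomas [8]. Weighting the entries and bounding the share of a single term is a standard strategy; see [6, 14]. Proposition 6 is a quantitative counterpart of the shortness of chains of faces exploited in [15]. The main new steps are Propositions 9 and 10, which turn that shortness into a martingale estimate and then localize the estimate.

Section 2 derives a slack matrix from the splitting of atoms. Section 3 limits how much of this matrix one constraint can account for. Section 4 gives the lower bounds, and Section 5 applies them to exponential weighting.

## 2 General Concept of a Convex Formulation

Let the scenarios have probabilities $p_1,\dots,p_N>0$, and let $z\in\mathbb R^N$ be the vector of losses. We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. By [13, Theorem 10], the CVaR at level $\alpha\in(0,1)$ is

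$$\phi_\alpha(z)=\min_{\zeta\in\mathbb R}\Big\{\zeta+\frac1{1-\alpha}\sum_{k=1}^Np_k[z_k-\zeta]^+\Big\}.\tag{1}$$

Given levels $\alpha_1,\dots,\alpha_l$, put $\beta_i=1-\alpha_i$. The set to be described is

$$K=\{(z,\omega)\in\mathbb R^N\times\mathbb R^l\mid \phi_{\alpha_i}(z)\le\omega_i\text{ for }i=1,\dots,l\}.$$

The description in [13] consists of the $2Nl+l$ inequalities

$$\eta_{ik}\ge0,\qquad \eta_{ik}\ge z_k-\zeta_i,\qquad \beta_i\zeta_i+\sum_kp_k\eta_{ik}\le\beta_i\omega_i.\tag{2}$$

We compare it with the following class of alternatives.

**Definition 1** (convex formulation). *A convex formulation of $K$ is a system in variables $v=(z,\omega,y)$ whose solution set projects onto $K$. It consists of linear equations and constraints $B_t(v)\in C_t$, $t=1,\dots,r$, with $B_t$ affine. A constraint has order $d$ if its set $C_t$ is one of the following:*

*(a) any convex subset of $\mathbb R^{d-1}$, or any closed convex cone in $\mathbb R^d$;*

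*(b) the cone of positive semidefinite $d\times d$ matrices, real or Hermitian;*

*(c) for $d=2$, a second-order cone $\{(x_0,\bar x)\mid \|\bar x\|_2\le x_0\}$ of any dimension.*

A linear inequality has order 1. A convex quadratic inequality in any number of variables can be written with order 2. Exponential cones and three-dimensional power cones have order 3. Equations and auxiliary variables are not counted, and all data may depend arbitrarily on the probabilities and levels.

**Definition 2** (ladder). *A ladder consists of $l+n$ distinct scenarios, with $l,n\ge1$: pivots with probabilities $\pi_1,\dots,\pi_l$, and light scenarios with probabilities $w_1,\dots,w_n$, such that*

$$w_1+\dots+w_n\le\min_i\pi_i.\tag{3}$$

*Its confidence levels are given by $\beta_i=\pi_1+\dots+\pi_i$.*

From now on a ladder is fixed and $K$ refers to its levels. Subsets of $[n]$ stand for sets of light scenarios, and $w(S)=\sum_{k\in S}w_k$.

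**Proposition 3** (slacks from split atoms). *For $i\in[l]$, $m\in\{0,\dots,l\}$ and $S,T\subseteq[n]$, there are linear functions $f_{i,S}$, nonnegative on $K$, and points $x_{m,T}\in K$, such that $f_{i,S}(x_{m,T})$ equals*

$$M(i,S;m,T)=\begin{cases}w(S\setminus T)&\text{if }i\le m,\\ w(T\setminus S)&\text{if }i>m.\end{cases}\tag{4}$$

**Proof.** Let $q\in\mathbb R^N$ agree with $p$ on $S$ and on the first $i-1$ pivots, equal $\pi_i-w(S)$ on pivot $i$, and vanish elsewhere. By (3) we have $0\le q\le p$, and the entries of $q$ sum to $\beta_i$. Hence for every $\zeta$,

$$q\cdot z=\beta_i\zeta+\sum_kq_k(z_k-\zeta)\le\beta_i\zeta+\sum_kp_k[z_k-\zeta]^+.$$

By (1), the function $f_{i,S}(z,\omega)=\beta_i\omega_i-q\cdot z$ is nonnegative on $K$.

For $x_{m,T}$, let $z$ be the indicator of $T$ together with the first $m$ pivots, and let $\omega_i=\phi_{\alpha_i}(z)$. With $\beta_0=0$, formula (1) gives $\beta_i\omega_i=\min\{\beta_i,\beta_m+w(T)\}$. If $i\le m$, this is $\beta_i$, while $q\cdot z=\beta_i-w(S)+w(S\cap T)$. If $i>m$, it is $\beta_m+w(T)$ by (3), while $q\cdot z=\beta_m+w(S\cap T)$. Subtraction gives (4). □

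We regard $M$ as a matrix with rows $(i,S)$ and columns $(m,T)$.

**Definition 4** (order of a matrix). *A nonnegative matrix has order $d$ if one of the following holds:*

*(a) its rank is at most $d$;*

*(b) its entries have the form $\operatorname{tr}(U_aV_b)$, with $U_a,V_b$ positive semidefinite Hermitian $d\times d$ matrices;*

*(c) $d=2$ and its entries have the form $u_a\cdot v_b$, with $u_a,v_b$ in a second-order cone.*

Each property survives transposition, positive scaling of columns, and selection or repetition of rows and columns.

**Proposition 5** (decomposition). *If $K$ has a convex formulation with constraints of orders $d_1,\dots,d_r$, then $M=A_1+\dots+A_r$, where $A_t$ is a nonnegative matrix of order $d_t$.*

**Proof.** Let $F$ be the solution set, and take $\bar v$ in its relative interior. By [12, Theorems 6.6, 18.1 and 18.2], each $C_t$ has a face $C_t'$ that contains $B_t(F)$ and has $B_t(\bar v)$ in its relative interior. Replacing every $C_t$ by $C_t'$ leaves $F$ unchanged. Because of $\bar v$, the sum and chain rules for normal cones now apply [12, Theorems 23.8 and 23.9].

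Choose a point $v_{m,T}\in F$ above each $x_{m,T}$. Fix a row $(i,S)$. By (4), $f_{i,S}$ attains its minimum over $F$, namely zero, at $v^\circ=v_{i,S}$. The normal cone rules therefore give vectors $u_t$, depending on the row, with

$$f_{i,S}(v)=\sum_t\langle u_t,B_t(v)-B_t(v^\circ)\rangle\quad(v\in F),\qquad \langle u_t,c-B_t(v^\circ)\rangle\ge0\quad(c\in C_t').$$

We may take $u_t$ in the linear span of $C_t'$. Let $A_t(i,S;m,T)$ be the $t$th summand at $v=v_{m,T}$. These matrices are nonnegative and sum to $M$.

If $C_t\subseteq\mathbb R^{d_t-1}$, the rank of $A_t$ is at most $d_t$. If $C_t$ is a closed cone, taking $c=0$ and $c=2B_t(v^\circ)$ shows that $\langle u_t,B_t(v^\circ)\rangle=0$. The entries are then $\langle u_t,B_t(v_{m,T})\rangle$, with $u_t$ nonnegative on $C_t'$. This settles case (a). In cases (b) and (c), every face of $C_t$ is self-dual within its span, so $u_t\in C_t'\subseteq C_t$, as required. □

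The only consequence of small order that we need is the next one.

**Proposition 6** (nearly triangular matrices). *Let $H$ be a $(d+1)\times(d+1)$ matrix of order $d$. Suppose all its entries are at most $1$, its diagonal entries are at least $s>0$, and its entries above the diagonal are at most $\varepsilon$. Then*

$$\varepsilon>\Big(\frac{s}{d(d+1)^2}\Big)^{d+1}.$$

**Proof.** Consider first a singular complex matrix of this size whose entries have modulus at most $1$, at least $\lambda>0$ on the diagonal, and at most $\mu$ above it. Every term of the determinant other than the diagonal product uses an entry above the diagonal. Hence $\lambda^{d+1}\le((d+1)!-1)\mu$, and so

$$\mu>\big(\lambda/(d+1)\big)^{d+1}.\tag{5}$$

In case (a), apply (5) to $H$ itself.

In case (b), $H_{ab}$ is the squared Frobenius norm of $U_a^{1/2}V_b^{1/2}$. Choose unit singular vectors $x_a,y_a$ with $|x_a^*U_a^{1/2}V_a^{1/2}y_a|\ge\sqrt{s/d}$. The matrix with entries $x_a^*U_a^{1/2}V_b^{1/2}y_b$ has rank at most $d$, and these entries have modulus at most $\sqrt{H_{ab}}$. Apply (5) with $\lambda=\sqrt{s/d}$ and $\mu=\sqrt\varepsilon$.

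In case (c) there are three columns. Project the parts $\bar u_a$ orthogonally onto the span of the three parts $\bar v_b$. This preserves $H$ and membership in the cone, so we may assume that the cone lies in $\mathbb R^4$. The map

$$x\mapsto\frac1{\sqrt2}\begin{pmatrix}x_0+x_1&x_2+\mathrm ix_3\\x_2-\mathrm ix_3&x_0-x_1\end{pmatrix}$$

preserves inner products and sends that cone to positive semidefinite matrices. Case (b) applies. □

## 3 Capacity of a Single Constraint

Put $Q=nl$ and $L=\lceil\log_2n\rceil+1$. In this section the columns with $m=0$ are discarded, and $A$ is a matrix of order $d$ with $0\le A\le M$ entrywise. We assume

$$8d^3\le Q,\qquad \sum_{j>k}w_j\le\varepsilon w_k\ \text{ for all }k,\quad\text{where }\varepsilon=Q^{-4d}.\tag{6}$$

**Definition 7** (tests). *A test is a quadruple $(i,S,T,k)$ with $S\cap[k-1]=T\cap[k-1]$ and $k\in S\setminus T$. It is served by $A$ if $A(i,S;i,T)\ge w_k/Q$. For given $i$ and $k$, the sets $S$ occurring in served tests form the family $Z_{ik}$, and the sets $T$ form the family $Z'_{ik}$.*

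The elements of $S$ and $T$ beyond $k$ are unrestricted in a test.

There cannot be served tests $(i_a,S_a,T_a,k_a)$, $a=1,\dots,d+1$, such that

$$M(i_a,S_a;i_b,T_b)\le\begin{cases}\varepsilon w_{k_b}&\text{for }a<b,\\2w_{k_b}&\text{for }a\ge b.\end{cases}\tag{7}$$

Otherwise Proposition 6 would apply to $H_{ab}=A(i_a,S_a;i_b,T_b)/(2w_{k_b})$ with $s=1/(2Q)$. It would give $\varepsilon>(8Qd^3)^{-(d+1)}\ge Q^{-4d}$, contrary to (6). We use this exclusion first across levels and then within one level.

**Proposition 8** (few levels per set). *A set $S$ belongs to $\bigcup_kZ_{ik}$ for at most $d$ values of $i$.*

**Proof.** Otherwise there are served tests $(i_a,S,T_a,k_a)$ with $i_1>\dots>i_{d+1}$. For $a<b$, the entry in (7) is $w(T_b\setminus S)$, and all elements of $T_b\setminus S$ exceed $k_b$. For $a\ge b$, it is $w(S\setminus T_b)$, and all elements of $S\setminus T_b$ are at least $k_b$. Thus (6) implies (7), which is impossible. □

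For the rest of the section, probabilities refer to a uniformly random subset $X$ of $[n]$. Let $\mathcal F_k$ be generated by $X\cap[k]$. For a family $W$ of subsets, write $\Pr(W)=\Pr(X\in W)$ and $P_k(W)=\Pr(X\in W\mid\mathcal F_k)$.

Fix a level $i$ and abbreviate $Z_{ik}$ to $Z_k$. For $k\le c\le n$, let $Z_k^{[c]}$ be the family of sets that agree on $[c]$ with some member of $Z_k$. Thus $Z_k^{[n]}=Z_k$.

**Proposition 9** (variance estimate). *For every $c\in[n]$ and every stopping time $\sigma$ with values in $\{0,\dots,n,\infty\}$,*

$$\sum_{k\le c}E\Big[\mathbf 1_{\{\sigma<k\}}\,P_{k-1}\big(Z_k^{[c]}\big)^2\Big]\le d^2\Pr(\sigma<\infty).\tag{8}$$

**Proof.** Call $(S_1,k_1),\dots,(S_h,k_h)$ a *chain* if $S_a\in Z_{k_a}$, $k_1<\dots<k_h\le c$, and

$$S_a\cap[k_a]=S_b\cap[k_a],\qquad S_a\cap[c]\subseteq S_b\setminus\{k_b\}\qquad\text{for }a<b.$$

Choose $T_b$ so that $(i,S_b,T_b,k_b)$ is served. For $a<b$, all elements of $S_a\setminus T_b$ exceed $k_b$. For $a\ge b$, they are at least $k_b$. A chain of length $d+1$ would therefore satisfy (7), so every chain has length at most $d$.

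Say that a chain lies *under* $X$ if $S_a\cap[k_a]=X\cap[k_a]$ and $S_a\cap[c]\subseteq X$ for every $a$. Let $h_k(X)$ be the greatest length of a chain under $X$ with all indices at most $k$. Then

$$0=h_0\le h_1\le\dots\le h_c\le d.$$

Suppose $k\le c$ and $k\notin X$, and put $X^+=X\cup\{k\}$. The indices of a chain under $X$ belong to $X$. A chain counted by $h_k(X)$ thus has all its indices below $k$, and it lies under $X^+$ too. If $X^+$ agrees on $[c]$ with some $S\in Z_k$, then appending $(S,k)$ gives a longer chain under $X^+$. Hence

$$h_k(X^+)-h_k(X)\ge\mathbf 1\{X^+\in Z_k^{[c]}\}.\tag{9}$$

Let $Y_k=E[h_k\mid\mathcal F_k]$. Every member of $Z_k^{[c]}$ contains $k$. So by (9), the two equally likely values of $Y_k$ given $\mathcal F_{k-1}$ differ by at least $2P_{k-1}(Z_k^{[c]})$. Their mean is at least $Y_{k-1}\ge0$, because $h_k\ge h_{k-1}$. It follows that

$$P_{k-1}\big(Z_k^{[c]}\big)^2\le E[Y_k^2-Y_{k-1}^2\mid\mathcal F_{k-1}].$$

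Multiply by the $\mathcal F_{k-1}$-measurable indicator of $\{\sigma<k\}$, take expectations, and sum over $k\le c$. The sum telescopes, and $0\le Y_k\le d$ gives (8). □

Estimate (8) allows the constraint to contribute $d^2$ at each of the $l$ levels, which is too much. To benefit from Proposition 8 we need a bound proportional to the probability of $\bigcup_kZ_k$. We obtain one by using (8) for all cutoffs $c$ together.

**Proposition 10** (localization). *With $Z=\bigcup_kZ_k$, one has*

$$\sum_{k=1}^nE\big[P_{k-1}(Z_k)^2\big]\le8d^2L^2\Pr(Z).$$

**Proof.** For any family $W$ and any $\rho\in(0,1]$, let $\tau=\tau(W,\rho)$ be the first $j\in\{0,\dots,n\}$ with $P_j(W)\ge\rho$, or $\infty$ if there is none. Then $\tau\le n$ on $W$, and Doob's maximal inequality gives

$$\Pr(\tau<\infty)\le\Pr(W)/\rho.\tag{10}$$

Revealing one fair bit at most doubles a conditional probability. Hence, for $c\in[n]$,

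$$P_c(W)\le2\rho\quad\text{on }\{\tau\ge c\}.\tag{11}$$

Define

$$G(W,\rho)=\sum_{k=1}^nE\big[\mathbf 1_{\{\tau\ge k\}}P_{k-1}(Z_k\cap W)^2\big].$$

Let $\gamma$ be the least constant such that $G(W,\rho)\le\gamma\rho\Pr(W)$ for all $W$ and $\rho$. Each integrand is at most $\rho P_{k-1}(W)$, so $\gamma\le n$. We now bound $\gamma$ in terms of itself.

Fix $W$ and $\rho$, and consider the dyadic intervals $J$ of $\{1,\dots,2^{L-1}\}$. Each point lies in $L$ of them, and each final segment is a disjoint union of at most $L$ of them. Put $W_J=W\cap\{\tau\in J\}$, so that

$$\sum_J\Pr(W_J)\le L\Pr(W).\tag{12}$$

Intervals beginning after $n$ have $W_J=\emptyset$ and are omitted. The event $\{\tau\ge k\}$ belongs to $\mathcal F_{k-1}$. Partitioning the final segment that begins at $k$ and applying the Cauchy–Schwarz inequality, we get

$$G(W,\rho)\le L\sum_J\ \sum_{k\le\min J}E\big[P_{k-1}(Z_k\cap W_J)^2\big].\tag{13}$$

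Fix $J$, put $c=\min J$, and let $k\le c$. The $\mathcal F_c$-measurable event $Z_k^{[c]}\cap\{\tau\ge c\}$ contains $Z_k\cap W_J$. So $P_c(Z_k\cap W_J)$ vanishes outside this event, and on it is at most $2\rho$ by (11). Therefore

$$P_{k-1}(Z_k\cap W_J)\le2\rho\,P_{k-1}\big(Z_k^{[c]}\big).\tag{14}$$

Put $\rho'=\rho/(2L^2)$ and $\sigma=\tau(W_J,\rho')$. Split the inner sum in (13) according to whether $\sigma\ge k$ or $\sigma<k$. The first part is at most $G(W_J,\rho')\le\gamma\rho'\Pr(W_J)$. By (14), (8) and (10), the second is at most $4\rho^2d^2\Pr(W_J)/\rho'$. With (12), this yields

$$G(W,\rho)\le L^2\Big(\gamma\rho'+\frac{4d^2\rho^2}{\rho'}\Big)\Pr(W)=\Big(\frac\gamma2+8d^2L^4\Big)\rho\Pr(W).$$

Since $\gamma$ is finite and minimal, $\gamma\le16d^2L^4$.

Finally, split the sum in the statement at $\tau(Z,\rho)$. One part is $G(Z,\rho)$, and the other is covered by (8) with $c=n$ and by (10). The total is at most $(16d^2L^4\rho+d^2/\rho)\Pr(Z)$. Take $\rho=1/(4L^2)$. □

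**Corollary 11** (capacity). *Under (6),*

$$\sum_{i=1}^l\sum_{k=1}^nE\big[P_{k-1}(Z_{ik})\,P_{k-1}(Z'_{ik})\big]\le8d^3L^2.$$

**Proof.** Proposition 8 gives $\sum_i\Pr(\bigcup_kZ_{ik})\le d$. By Proposition 10, then,

$$\sum_{i,k}E\big[P_{k-1}(Z_{ik})^2\big]\le8d^3L^2.$$

To treat the families $Z'_{ik}$, let bars denote complements in $[n]$ and put

$$\tilde A(i,S;m,T)=A(l+1-m,\bar T;\,l+1-i,\bar S).$$

This transformation leaves $M$ unchanged by (4), so $0\le\tilde A\le M$, and $\tilde A$ has order $d$. It serves $(l+1-i,\bar T,\bar S,k)$ exactly when $A$ serves $(i,S,T,k)$. Complementation preserves the measure and each $\mathcal F_k$. The displayed bound for $\tilde A$ is thus the same bound for the families $Z'_{ik}$. Now use $ab\le(a^2+b^2)/2$. □

## 4 Lower Bounds in Risk Shaping

**Theorem 12** (convex formulations). *Let $d\ge1$, and let $K$ have the confidence levels of a ladder satisfying*

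$$\sum_{j>k}w_j\le(nl)^{-4d}\,w_k\qquad\text{for all }k.\tag{15}$$

*Then every convex formulation of $K$ with constraints of orders $d_1,\dots,d_r\le d$ has*

$$\sum_{t=1}^rd_t^3\ \ge\ \frac{nl}{32\,(\lceil\log_2n\rceil+1)^2}.$$

**Proof.** Suppose not. Then $r\le Q$ and $8d_t^3\le Q$ for every $t$. Decompose $M=\sum_tA_t$ by Proposition 5. By (15), assumption (6) holds for each $A_t$ with $d_t$ in place of $d$. Let $Z_{ik}(t)$ and $Z'_{ik}(t)$ be the families belonging to $A_t$.

Every test $(i,S,T,k)$ has $M(i,S;i,T)\ge w_k$. Since $r\le Q$, some $A_t$ serves it.

Fix $i$, $k$ and a subset of $[k-1]$. Draw $S$ and $T$ independently and uniformly among the sets having that intersection with $[k-1]$. With probability $1/4$ they form a test. Therefore

$$\frac14\le\sum_tP_{k-1}\big(Z_{ik}(t)\big)\,P_{k-1}\big(Z'_{ik}(t)\big)$$

holds pointwise. Take expectations and sum over $i$ and $k$. Corollary 11 gives $Q/4\le8L^2\sum_td_t^3$, a contradiction. □

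The pivots are restricted only by (3). They may have equal probabilities, in which case the confidence levels are equally spaced.

For linear inequalities, a separate argument removes the logarithms and needs only geometric decay.

**Theorem 13** (linear formulations). *Let $K$ have the confidence levels of a ladder with $w_{k+1}\le\theta w_k$ for all $k<n$, where $0<\theta<1$. Then every formulation of $K$ by linear equations and $r$ linear inequalities has*

$$r\ge\frac{nl}{1+3.1/\log(1/\theta)}.$$

**Proof.** By Proposition 5, $M$ is a sum of $r$ terms of the form $u(i,S)v(m,T)$ with $u,v\ge0$.

Call an ordered pair $(S,T)$ an *edge of direction* $k$ if $S\triangle T=\{k\}$. There are $n2^n$ edges. Assign to each edge $l$ entries of $M$: the entries $(i,S;i,T)$ if $k\in S$, and the entries $(i,S;i-1,T)$ if $k\in T$. All of them equal $w_k$.

Fix a term. It is positive on at most one entry assigned to any given edge. Indeed, positivity for $i<i'$ would make it positive at $(i',S;i,T)$ in the first case and at $(i,S;i'-1,T)$ in the second, and $M$ vanishes there.

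Put $U(S)=\max_iu(i,S)$ and $V(T)=\max_mv(m,T)$. By (4),

$$U(S)V(T)\le w(S\triangle T)\quad\text{for all }S,T.\tag{16}$$

The term's total on the entries assigned to an edge, divided by $w_k$, is thus at most $\psi(S,T)=U(S)V(T)/w_k\le1$.

For $s\in(0,1]$, call an edge *heavy* if $\psi\ge s$. Let $(S,T)$ be heavy with direction $k$. Choose heavy edges $(S,T')$ and $(S',T)$ whose directions $j$ and $j'$ are least possible, so that $j,j'\le k$. By (16),

$$s^2w_jw_{j'}\le U(S)V(T)\,U(S')V(T')\le w_k(w_j+w_{j'}+w_k)\le3w_k\max\{w_j,w_{j'}\}.$$

Hence $\theta^{\,k-\max\{j,j'\}}\ge s^2/3$. Charge the edge to $S$ if $j\ge j'$, and otherwise to $T$.

Since $U(S)V(S)=0$, no set occurs both as a first and as a second member of heavy edges. Each of the $2^n$ sets is therefore charged at most $1+\log(3/s^2)/\log(1/\theta)$ times. Integration over $s$ gives

$$\sum_{\text{edges}}\psi\le2^n\Big(1+\frac{2+\log3}{\log(1/\theta)}\Big).$$

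The $r$ terms together must supply $l\cdot n2^n$, and $2+\log3<3.1$. □

The restriction responsible for Theorem 12 is convexity, as the following simple construction shows.

**Proposition 14** (nonconvex formulations). *For any probabilities and levels, $K$ is the projection of a system of $O((N+l)\log(N+l))$ semialgebraic constraints, each involving at most 20 variables.*

**Proof.** Introduce free variables $\zeta_i$. Form a record $(z_k,p_k,0,0,0)$ for each scenario and a record $(\zeta_i,0,\beta_i,\beta_i\omega_i,1)$ for each level. Pass the records through a sorting network with $O((N+l)\log(N+l))$ comparators [1]. Each comparator imposes one constraint: its two output records are its two input records, arranged in nonincreasing order of first coordinate.

Write the final records as $(x_j,q_j,b_j,o_j,e_j)$. With $R_0=D_0=0$, impose

$$R_j=R_{j-1}+q_j,\qquad D_j=D_{j-1}+q_jx_j,\qquad e_j\,(b_jx_j+D_j-R_jx_j-o_j)\le0.$$

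The inequality is vacuous at a scenario record. At the record of level $i$, we have $D_j-R_jx_j=\sum_kp_k[z_k-\zeta_i]^+$. By (1), the projection is $K$. □

## 5 An Example with Exponentially Weighted Scenarios

In age-weighted historical simulation [4], the observation made $k$ periods ago receives probability proportional to $\theta^k$. A single model of this kind contains the ladders needed for both theorems.

**Corollary 15** (exponential weighting). *Let $p_k$ be proportional to $\theta^k$, where $0<\theta<1$. Let $1\le l<N$, and take the levels*

$$1-\alpha_i=p_l+p_{l-1}+\dots+p_{l-i+1},\qquad i=1,\dots,l.$$

*(a) Every convex formulation of $K$ with $r$ constraints of order at most $d$ has*

$$r\ge\frac{l\,\lfloor(N-l)/g\rfloor}{32\,d^3(2+\log_2N)^2},\qquad\text{where }g=\Big\lceil\frac{9d\log N}{\log(1/\theta)}\Big\rceil.$$

*(b) Let $g_0$ be the least positive integer with $\theta^{g_0}\le1-\theta$. Every formulation of $K$ by linear equations and $r$ linear inequalities has*

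$$r\ge\frac{l\,(N-l-g_0+1)}{1+3.1/\log(1/\theta)}.$$

*For fixed $\theta$ and $d$, with $l\le N/2$ and $N\to\infty$, these bounds are $\Omega(Nl/\log^3N)$ and $\Omega(Nl)$ respectively.*

**Proof.** Take scenarios $l,l-1,\dots,1$ as the pivots. In each part we may assume that the stated bound is positive.

For (a), take the light scenarios $l+g,l+2g,\dots,l+ng$, where $n=\lfloor(N-l)/g\rfloor$. Since $\theta^g\le N^{-9d}\le\frac12N^{-8d}$, we have

$$\frac{\theta^g}{1-\theta^g}\le N^{-8d}\le(nl)^{-4d}.$$

This gives both (3) and (15), so Theorem 12 applies.

For (b), take the light scenarios $l+g_0,\dots,N$. Their total probability is at most $p_l\theta^{g_0}/(1-\theta)\le p_l$, so Theorem 13 applies. □

With $\theta=1/2$, for instance, at least $l(N-l)/5.5$ linear inequalities are required. As $\theta\to0$ and $l/N\to0$, the ratio of the count in (2) to the bound in (b) tends to 2. For $l=\lfloor N/2\rfloor$ and fixed $\theta$ and $d$, the least number of convex constraints of order at most $d$ is $N^{2-o(1)}$. Either equalizing the probabilities or giving up convexity reduces it to $O(N\log N)$.

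Some dependence on $d$ is unavoidable. For a group of $s$ scenarios and a group of $s$ levels, the conditions $y_i\ge\sum_kp_k[z_k-\zeta_i]^+$ define one closed convex cone in $\mathbb R^{3s}$. Thus $\lceil N/s\rceil\lceil l/s\rceil+l$ constraints of order at most $3s$ always suffice. We do not claim that the powers of $d$ and $\log N$ in Corollary 15(a) are optimal, and its constants make it informative only for large $N$.

Two restrictions should be kept in view. The proofs use scenarios of exponentially small probability, so they do not exclude small approximate models that discard such scenarios. They also vary $\omega$ together with $z$, so they do not cover a formulation built for one particular tolerance vector.
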